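# Non-Realizable Mixtures of Linear Regressions in Polynomial Time: The Error Is $\mathrm{opt}^{\Theta(1/k)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ linear regressions predicts a list of $k$ values, and its min-loss is the squared error of the best entry. Known efficient algorithms for this loss need a good initialization or assumptions on how the data are distributed. We ask what can be done in polynomial time when the data are bounded and otherwise arbitrary. Let $\mathrm{opt}$ be the min-loss of the best $k$ lines of norm at most one. We give an algorithm that runs in time $d\cdot\mathrm{poly}(2^k/\epsilon)$ and predicts $k$ values with min-loss $O\big(k^{-2}(\mathrm{opt}+\epsilon)^{2/(k+1)}\big)$. We then show that the exponent has the right order. Every statistical query learner of complexity $f(k)\,\mathrm{poly}(d/\epsilon)$ has exponent $O(1/k)$, even if its list size is an arbitrary function of $k$. No such learner achieves $O(\mathrm{opt}+\epsilon)$, even for two lines. When only the predictions of the lines are bounded, and not their norms, the exponent is again $\Theta(1/k)$ at complexity $d^{O(k)}$.

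## 1 Introduction

Mixed linear regression describes data in which different sub-populations follow different linear relations. Most of its theory concerns parameter recovery under a generative model. Ghosh, Mazumdar, Pal and Sen (2022) proposed to treat the mixture as a predictor instead. It outputs one value per component and is charged only for the value closest to the label. Like the $k$-means objective, this *min-loss* makes sense on any dataset.

They showed that the min-loss generalizes well, so the remaining obstacle is computational, and they studied two algorithms. Alternating minimization (AM) is fast, but it must start near the optimum and needs separated components. Their sub-sampling algorithm needs no initialization, but it takes time exponential in the dimension to reach additive error $O(1/\sqrt{\log n})$ on $n$ points. Neither is a counterpart of the approximation algorithms for $k$-means that motivated the model, which are efficient on every input.

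This leaves a basic question. Suppose we know only that some $k$ lines have small min-loss $\mathrm{opt}$. How well can we predict in polynomial time? We show that a power of $\mathrm{opt}$ is always achievable. For statistical query (SQ) algorithms, we determine that power up to a constant factor.

### 1.1 Summary of Contributions

**A polynomial-time learner for arbitrary bounded data:** We learn a list of $k$ values with min-loss $O(k^{-2}(\mathrm{opt}+\epsilon)^{2/(k+1)})$. The running time is linear in $d$ and polynomial in $2^k/\epsilon$. There is no initialization, separation, balance or noise condition. The predicted values are not linear in the covariates, and this is unavoidable unless $\mathsf{NP}\subseteq\mathsf{BPP}$. (Section 3.)

**No norm bounds, and longer lists:** If only the labels and the predictions of the lines are bounded, the same guarantee holds in time $(2d)^{O(k)}\mathrm{poly}(1/\epsilon)$. A list of size $k+O(\epsilon^{-(k-1)/(2k+2)})$ achieves $\mathrm{opt}+\epsilon$. For two lines this size is $O(\epsilon^{-1/6})$, while quantizing the label takes $\epsilon^{-1/2}$ values. (Section 3.3.)

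**A lower bound of the same order:** In both regimes, SQ learners of comparable complexity have exponent $O(1/k)$. The exponent is strictly below one already for $k=2$. Thus these learners cannot give a guarantee of the kind known for $k$-means, with an approximation factor depending only on $k$. (Section 4.)

### 1.2 Related Work

Ghosh and Mazumdar (2024) and Ghosh (2026) analyze AM and expectation maximization in the non-realizable setting, under initialization and separation conditions. Exact minimization of the min-loss is NP-hard (Yi et al., 2014), although it is polynomial when both $d$ and $k$ are fixed (Lauer, 2016). Cao et al. (2026) give a polynomial-time learner under a generative model. List-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020) tolerates many outliers but needs anti-concentrated covariates. We know of no published polynomial-time guarantee of the form $(\mathrm{opt}+\epsilon)^\alpha$ for arbitrary bounded data, and of no published bound on the best $\alpha$.

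Our algorithm borrows three ideas.

- The product of the $k$ residuals is a polynomial that vanishes on noiseless data. This underlies the algebraic identification method of Vidal et al. (2003).
- A model can be boosted until given tests cannot tell it from the data, and decisions can then be read off the model (Trevisan et al., 2009; Dwork et al., 2021; Gopalan et al., 2023).
- Our weighting of tuples of labels is an analogue of volume sampling (Deshpande et al., 2006).

The new ingredient is Lemma 3.1 and the tests that it supplies.

The lower bound uses the hidden-direction method of Diakonikolas et al. (2017), applied conditionally on the label as in Diakonikolas et al. (2021), with a polynomial lift as in Diakonikolas and Kane (2022). Deriving positive quadrature from a Bernstein inequality follows Mhaskar et al. (2001). The new ingredient is to put the quadrature nodes on $k-1$ level sets of one Chebyshev polynomial.

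## 2 Problem Formulation

The learner receives samples from a distribution $\mathcal D$ on $\mathbb R^d\times[-1,1]$. A list predictor $h$ maps $x$ to a finite set of reals. Its min-loss is
$$L(h)=\mathbb E\,\mathrm{dist}(y,h(x))^2 .$$
Throughout, $k\ge2$ and $\epsilon\in(0,1)$. We count operations on real numbers at unit cost, and $C,C_0,C_1,\dots$ are absolute constants.

**Definition 2.1.** For $1\le w\le\infty$, let $\mathrm{opt}_w$ be the infimum of $\mathbb E\min_{j\in[k]}(y-\langle\theta_j,x\rangle)^2$ over all $\theta_1,\dots,\theta_k$ such that $\|\theta_j\|\le w$ and $|\langle\theta_j,x\rangle|\le1$ almost surely. When $w<\infty$ we assume $\|x\|\le1$.

For $w=1$ the bound on the predictions is automatic, and after rescaling this is the setting of Ghosh et al. (2022). Taking $\mathcal D$ uniform on a dataset gives the empirical problem.

An SQ learner (Kearns, 1998) asks for expectations of functions $\mathbb R^d\times[-1,1]\to[-1,1]$ and receives them up to an adversarial error. It has *complexity* $Q$ if it makes at most $Q$ queries, each with tolerance at least $1/Q$.

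**Definition 2.2.** Fix $k$. A learner has *exponent* $\alpha$ if there are $A$ and $\ell$, possibly depending on $k$, with the following property. For every $d$, $\epsilon$ and $\mathcal D$, with probability at least $2/3$, it outputs a predictor of list size at most $\ell$ with $L(h)\le A(\mathrm{opt}_w+\epsilon)^\alpha$.

**Remark 2.3 (Nonlinear lists are needed).** Given a 3-uniform hypergraph on $[d]$, take the examples $(e_i,1)$ and $(e_i,-1)$ for each vertex, and $(\mathbf 1_E,1)$ for each edge. If $\chi\in\{\pm1\}^d$ is a proper 2-coloring, the lines $\pm\chi$ fit every example. Conversely, if two lines fit every example within $1/4$, the signs of the first form a proper coloring. Rescaling to unit norms leaves an inverse polynomial gap. So a polynomial-time learner with positive exponent that outputs two lines would give $\mathsf{NP}\subseteq\mathsf{BPP}$.

## 3 An Algorithm in the Non-Realizable Setting

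Let $P(x,y)=\prod_j(y-\langle\theta_j,x\rangle)$ for the best lines, so that $\mathbb EP^2\le4^{k-1}\mathrm{opt}$. A first attempt is to fit a polynomial that is monic of degree $k$ in $y$ by least squares, and to predict the real parts of its roots. The distance to that list is at most the $k$-th root of the absolute fitted value, so this gives exponent $1/k$.

That argument treats the other $k-1$ factors of $P$ as large in the first step and as small in the second. To improve on it, we show that these factors cannot often be large at the places where the label is still hard to predict.

### 3.1 A Certificate That a Label Is Hard to Predict

Let $Y\subset[-1,1]$ be finite with $|Y|\ge k$, and let $q$ be a strictly positive probability vector on $Y$. For $\lambda>0$, put
$$\rho(s)=s^3\,\mathbf 1\{s\ge\lambda\},\qquad \kappa=(k-2)!\,(\lambda/2)^{k-2},$$
$$V(q)=\min_{A\subseteq Y,\ |A|=k}\ \sum_{t}q(t)\rho(\mathrm{dist}(t,A)).$$
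Let $A(q)$ be a minimizer, with ties broken by a fixed rule. For $S=\{t_1<\dots<t_j\}\subseteq Y$ and $t\in S$, define
$$\Phi(S)=\prod_{i\le j}q(t_i)\prod_{i<j}\rho(t_{i+1}-t_i),\qquad Z_j=\sum_{|S|=j}\Phi(S),\qquad W_t(S)=\prod_{s\in S\setminus\{t\}}(t-s).$$
If $Z_{k+1}=0$, set $\psi_q=0$. Otherwise set
$$\psi_q(t)=\frac{\kappa}{2q(t)Z_k}\sum_{|S|=k+1,\ S\ni t}\frac{\Phi(S)}{W_t(S)} .$$

**Lemma 3.1.** The set $A(q)$ and the function $\psi_q$ can be computed in time $\mathrm{poly}(k,|Y|)$. For $t\sim q$ the following hold.

1. $|\psi_q|\le1$.
2. For every monic polynomial $P$ of degree $k$,
$$\mathbb E[\psi_q(t)P(t)]\ge \frac{\kappa V(q)}{16(k+1)}.$$
3. For every polynomial $R$ of degree at most $k-1$ and every $z\in\mathbb R$,
$$\mathbb E[\psi_q(t)^2R(t)^2]\le(k+1)^2\,\mathbb E[(t-z)^2R(t)^2].$$

Part 2 says that if no $k$ values predict $t$ well, then every monic polynomial correlates with $\psi_q$. Part 3 says that under the weight $\psi_q^2$, any one linear factor can be removed from a polynomial at small cost.

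### 3.2 The Algorithm

Let $Y$ be a uniform grid on $[-1,1]$ with spacing at most $\sqrt\epsilon/k$ and $O(k/\sqrt\epsilon)$ points. Round every label to $Y$. The algorithm maintains a model $q(\cdot\mid x)$ of the label. Write
$$h_q(x)=A(q(\cdot\mid x)),\qquad \psi(x,t)=\psi_{q(\cdot\mid x)}(t),\qquad \phi(x,t)=3^{-k}(x,t,1)^{\otimes2k}.$$
We collect the tests in the vector
$$\Psi_q(x,t)=\tfrac12\Big(\phi,\ \psi\phi,\ \psi^2\phi,\ \tfrac18\rho(\mathrm{dist}(t,h_q(x)))\Big),$$
which has norm at most one. The discrepancy between the data and the model is
$$\Delta(q)=\mathbb E\Big[\Psi_q(x,y)-\sum_{t\in Y}q(t\mid x)\Psi_q(x,t)\Big].$$

> **Algorithm 1: List prediction from a moment-matched model**
>
> **Input:** a guess $\sigma^2\in[\epsilon,6]$ for the optimal loss, and the norm bound $w$.
>
> 1. Set $\lambda=(C_0/k)\,\sigma^{2/(k+1)}$ and $\tau=\sigma^2/(2(6w^2)^k)$. Let $q(\cdot\mid x)$ be uniform.
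> 2. From fresh samples, compute an estimate $\hat\Delta$ within $\tau/4$ of $\Delta(q)$.
> 3. If $\|\hat\Delta\|\le3\tau/4$, **output** $h_q$.
> 4. Let $F=\langle\hat\Delta,\Psi_q\rangle/\|\hat\Delta\|$. Update $q(t\mid x)\propto q(t\mid x)\exp(\tau F(x,t)/2)$ and return to Step 2.

The full learner runs Algorithm 1 for $\sigma^2=\epsilon,2\epsilon,4\epsilon,\dots$. It keeps the output with the smallest average of $\mathrm{dist}(y,h(x))^3$ on a validation sample.

### 3.3 Theoretical Guarantees

**Theorem 3.2.** Let $w<\infty$. With probability at least $0.99$, the learner outputs a predictor of list size $k$ such that
$$L(h)\le\big(\mathbb E\,\mathrm{dist}(y,h(x))^3\big)^{2/3}\le\frac{C}{k^2}\,(\mathrm{opt}_w+\epsilon)^{2/(k+1)} .$$
It uses $((2w)^k/\epsilon)^{O(1)}$ samples. Training and prediction take time $d\cdot((2w)^k/\epsilon)^{O(1)}$. The same guarantee is achieved by an SQ learner of complexity $((2w)^k/\epsilon)^{O(1)}$.

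*Proof Sketch:* We ignore factors that depend on $k$. The mean of $P^2$ is $O(\mathrm{opt})$ on the data, and hence in the model. By Lemma 3.1(3), the product of any $k-1$ residuals has $\psi^2$-weighted second moment $O(\mathrm{opt})$ in the model, and hence on the data.

On the data, the smallest residual also has second moment $O(\mathrm{opt})$. Cauchy–Schwarz gives $\mathbb E[\psi P]=O(\mathrm{opt})$, where the direct bound would be $O(\sqrt{\mathrm{opt}})$. By Lemma 3.1(2), the model is then concentrated near $k$ values. The last test transfers this conclusion to the data. The proof is in Appendix A.

**Corollary 3.3 (No norm bounds).** With arbitrary covariates and $w=\infty$, the error bound of Theorem 3.2 is achievable with probability $0.98$ in time $(2d)^{O(k)}\epsilon^{-O(1)}$.

**Corollary 3.4 (Longer lists).** In either setting, for each $\ell\ge k$ the output can be extended to a list of size at most $\ell$ with min-loss at most $C\ell^{-2}(\mathrm{opt}_w+\epsilon)^{2/(k+1)}$. In particular, $\ell=k+O(\epsilon^{-(k-1)/(2k+2)})$ gives min-loss at most $\mathrm{opt}_w+\epsilon$.

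## 4 Lower Bounds

**Theorem 4.1.** Let $k\ge2$, $c\ge1$ and $B=Cc\log^2(2c)$. Let $f$ be any function. Consider an SQ learner with exponent $\alpha$ in one of the following cases.

- **(a)** $w=1$, and the complexity is at most $f(k)(d/\epsilon)^c$.
- **(b)** $w=d$, and the complexity is at most $f(k,\epsilon)\,d^{ck}$.

Then $\alpha\le B/(B+k)$.

For a large enough absolute constant $c$, Theorem 3.2 gives exponent $2/(k+1)$ in both cases. The best exponent is therefore $\Theta(1/k)$. Letting $c$ grow with $k$ in (b) shows that an exponent independent of $k$ requires complexity $d^{\Omega(k^2/\log^2k)}$.

*Proof Sketch:* The covariate lists the monomials of degree at most $p$ of a vector $g$ with one hidden coordinate $u$. One line is zero. The others compute $k-1$ shifts of a degree-$p$ Chebyshev polynomial in $u$.

For each label, the values of $u$ at which some line equals that label form a mesh of $(k-1)p$ points. We construct a law of $u$ that matches a large multiple of $kp$ Gaussian moments and has all but $e^{-\Omega(kp)}$ of its mass next to this mesh. To an SQ learner, the label then looks independent of the covariate.

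Normalizing the lines costs only a factor $e^{O(p)}$. So the learner has loss $e^{-O(p)}$, while $\mathrm{opt}=e^{-\Omega(kp)}$. The proof is in Appendix B.

The next statement explains the particular value $2/(k+1)$.

**Proposition 4.2.** Fix $k$ and $m$. For all small $s>0$ there is a distribution on $\mathbb R^2\times[-1,1]$ with the following properties, where constants depend on $k$ and $m$.

- $\mathrm{opt}_1=O(s^{k+1})$.
- The label is uniform on $2k$ values with spacing $\Omega(s)$.
- The moments of $x$ of degree at most $m$, given $y$, do not depend on $y$.

On this distribution, the model that ignores $x$ and reports the law of $y$ matches every product of a function of $y$ with a degree-$m$ polynomial in $x$. Any $k$ values read off this model have loss $\Omega(s^2)=\Omega(\mathrm{opt}_1^{2/(k+1)})$. Hence matching polynomial tests of a higher fixed degree does not by itself give a better exponent.

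## 5 Conclusion

Small min-loss alone is enough for efficient list prediction. The price is a power of the optimal loss, and for SQ learners that power has order $1/k$. Two questions remain. We have not determined the constant in the exponent, and our lower bound allows it to grow with the degree of the polynomial running time. We also do not know whether a standard cryptographic assumption extends Theorem 4.1 to all efficient algorithms.

# Appendix

## A Proofs from Section 3

### A.1 Proof of Lemma 3.1

Finding $A(q)$ is a one-dimensional clustering problem, solved by dynamic programming over consecutive centers. For fixed $t$, each factor of $\Phi(S)/W_t(S)$ involves one point of $S$ or two consecutive points. So $Z_k$, $Z_{k+1}$ and $\psi_q(t)$ can also be computed by dynamic programming.

Call a set *separated* if its gaps are at least $\lambda$. These are exactly the sets with $\Phi>0$. If $Z_{k+1}=0$, a maximal separated subset of $Y$ has at most $k$ points, and every point of $Y$ is at distance less than $\lambda$ from it. Then $V(q)=0$ and the lemma holds.

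Otherwise, let $S$ range over separated sets of size $k+1$. Put $\nu(S)=\Phi(S)/Z_k$ and $\delta_t=\mathrm{dist}(t,S\setminus\{t\})$, and write $W_t$ for $W_t(S)$. We use three facts.

*Insertion.* For $t\in S$,
$$\tfrac18\,q(t)\delta_t^3\,\Phi(S\setminus\{t\})\le\Phi(S)\le q(t)\delta_t^3\,\Phi(S\setminus\{t\}).$$
If $t$ is an endpoint of $S$, the upper bound is an equality. If $t$ has neighbors at distances $a$ and $b$, then $\Phi(S)/\Phi(S\setminus\{t\})=q(t)(ab/(a+b))^3$, and $\delta_t/2\le ab/(a+b)\le\delta_t$.

Summing the upper bound over $S\ni t$ gives
$$\sum_{S\ni t}\nu(S)/\delta_t^3\le q(t).\tag{1}$$
Summing the lower bound over all pairs $t\in S$ gives
$$(k+1)\sum_S\nu(S)\ge\frac1{8Z_k}\sum_{|A|=k}\Phi(A)\sum_tq(t)\rho(\mathrm{dist}(t,A))\ge \frac{V(q)}8.\tag{2}$$

*Products of distances.* The $i$-th nearest neighbor of $s$ in $S$ is at distance at least $i\lambda/2$. So any $k-2$ of the $k$ factors of $|W_s|$ have product at least $\kappa$. For distinct $s,t\in S$, this gives
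$$|W_s|\ge\kappa\,\delta_s|s-t|\ge\kappa\,\delta_s^2.\tag{3}$$

*Lagrange interpolation.* If $\deg F\le k$, then $\sum_{t\in S}F(t)/W_t$ is the coefficient of degree $k$ in $F$.

**Part 1.** By (3), $\delta_t^3/|W_t|\le\delta_t/\kappa\le2/\kappa$. Hence $|\psi_q(t)|\le q(t)^{-1}\sum_{S\ni t}\nu(S)/\delta_t^3\le1$ by (1).

**Part 2.** By interpolation, $\mathbb E[\psi_qP]=\frac\kappa2\sum_S\nu(S)$. Now apply (2).

**Part 3.** Cauchy–Schwarz and (1) give
$$q(t)\psi_q(t)^2\le\frac{\kappa^2}4\sum_{S\ni t}\nu(S)\frac{\delta_t^3}{W_t^2}.\tag{4}$$
Write $P(t)=(t-z)R(t)$. We claim that for every $S$ and every $t\in S$,
$$\frac\kappa2\,\frac{\delta_t^{3/2}|R(t)|}{|W_t|}\le\sum_{s\in S}\frac{|P(s)|}{\delta_s^{3/2}}.\tag{5}$$

If $|t-z|\ge\delta_t/2$, then $|R(t)|\le2|P(t)|/\delta_t$. By (3), the left side of (5) is at most the term with $s=t$.

If $|t-z|<\delta_t/2$, then $|s-z|\ge|s-t|/2$ for all $s\ne t$. Since $\deg R<k$, interpolation gives $\sum_sR(s)/W_s=0$. Using (3),
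$$\frac{|R(t)|}{|W_t|}\le\sum_{s\ne t}\frac{2|P(s)|}{|s-t|\,|W_s|}\le\frac2\kappa\sum_{s\ne t}\frac{|P(s)|}{|s-t|^2\delta_s}.$$
Both $\delta_s$ and $\delta_t$ are at most $|s-t|$, so $|s-t|^2\ge\delta_t^{3/2}\delta_s^{1/2}$. This proves (5).

Square (5), apply Cauchy–Schwarz to its right side, and sum over $t\in S$. Together with (4) and (1), this gives
$$\mathbb E[\psi_q^2R^2]\le(k+1)^2\sum_S\nu(S)\sum_{s\in S}\frac{P(s)^2}{\delta_s^3}\le(k+1)^2\,\mathbb E[P^2].\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

In the next two lemmas, $y$ is the rounded label.

**Lemma A.1.** If all its estimates are accurate, Algorithm 1 stops after at most $8\tau^{-2}\log|Y|$ updates, and then $\|\Delta(q)\|\le\tau$.

*Proof.* The second claim follows from the stopping rule. Write $\tilde{\mathbb E}$ for expectation when $x$ has its true law and $y\sim q(\cdot\mid x)$. At an update, $|F|\le1$ and
$$\mathbb EF-\tilde{\mathbb E}F\ge\|\hat\Delta\|-\tau/4\ge\tau/2.$$
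By Hoeffding's lemma, the potential $\mathbb E[-\log q(y\mid x)]$ changes by
$$-\frac\tau2\mathbb EF+\mathbb E\log\sum_tq(t\mid x)e^{\tau F(x,t)/2}\le-\frac\tau2(\mathbb EF-\tilde{\mathbb E}F)+\frac{\tau^2}8\le-\frac{\tau^2}8 .$$
The potential starts at $\log|Y|$ and is nonnegative. $\blacksquare$

**Lemma A.2.** Suppose some lines allowed in Definition 2.1 have min-loss at most $\sigma^2$, and $\|\Delta(q)\|\le\tau$. Then $\mathbb E\,\mathrm{dist}(y,h_q(x))^3\le3\lambda^3$.

*Proof.* Let $r_j=y-\langle\theta_j,x\rangle$, $P=\prod_jr_j$ and $R_j=\prod_{i\ne j}r_i$. Each of $P$, $P^2$ and $R_j^2$ is a product of $2k$ linear forms in $(x,y,1)$, each of norm at most $\sqrt2w$. So each is a linear function of $\phi$ with norm at most $(6w^2)^k$. By the choice of $\tau$, the expectations $\mathbb E$ and $\tilde{\mathbb E}$ differ by at most $\sigma^2$ on each of $P^2$, $\psi^2R_j^2$ and $\psi P$.

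Since $|r_j|\le2$, we have $\mathbb EP^2\le4^{k-1}\sigma^2$, and so $\tilde{\mathbb E}P^2\le4^k\sigma^2$. Apply Lemma 3.1(3) at each $x$ with $z=\langle\theta_j,x\rangle$. It gives $\tilde{\mathbb E}[\psi^2R_j^2]\le(k+1)^24^k\sigma^2$. Returning to the data,
$$\sum_j\mathbb E[\psi^2R_j^2]\le(k+1)^34^k\sigma^2 .$$
We have $|P|\le\min_j|r_j|\cdot(\sum_jR_j^2)^{1/2}$, so Cauchy–Schwarz gives
$$\tilde{\mathbb E}[\psi P]\le\mathbb E[\psi P]+\sigma^2\le(k+1)^{3/2}2^k\sigma^2+\sigma^2\le(k+1)^22^k\sigma^2 .$$
By Lemma 3.1(2) and the last coordinate of $\Delta(q)$,
$$\mathbb E\rho(\mathrm{dist}(y,h_q(x)))\le\mathbb E\,V(q(\cdot\mid x))+16\tau\le\frac{16(k+1)^32^k\sigma^2}{\kappa}+\frac{8\sigma^2}{6^k}.$$

Substitute $\sigma^2=(k\lambda/C_0)^{k+1}$ and use $k^{k+1}/(k-2)!\le k^3e^k$. The first term is at most $4k^3(k+1)^3(4e)^kC_0^{-k-1}\lambda^3$. Since $\sigma^2\le6\sigma^{6/(k+1)}$, the second is at most $48k^36^{-k}C_0^{-3}\lambda^3$. For a large absolute constant $C_0$, each is at most $\lambda^3$. Finally, $s^3\le\rho(s)+\lambda^3$ for $s\ge0$. $\blacksquare$

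**Error.** Rounding moves a label by at most $\sqrt\epsilon/(2k)$. So some allowed lines have min-loss at most $2\,\mathrm{opt}_w+\epsilon\le3$ on the rounded labels. One of the guesses $\sigma^2$ lies between this value and twice this value.

For that guess, Lemmas A.1 and A.2 bound the $L^3$ norm of the error by $O(k^{-1}(\mathrm{opt}_w+\epsilon)^{1/(k+1)})$. Undoing the rounding preserves this bound. So does validation, when third moments are estimated within $\epsilon/k^3$.

**Resources.** Step 2 averages vectors of norm at most $2$. By the bounded differences inequality, $O(\tau^{-2}\log T)$ samples per step make all $T$ estimates accurate with probability $0.999$, where $T$ bounds the number of steps over all guesses.

We store each $\hat\Delta$ as a weighted sum of the vectors $\Psi_q(x_i,t)$, keeping only the points $x_i$ and the scalar weights. The inner product
$$\langle\phi(x,t),\phi(x',t')\rangle=9^{-k}(\langle x,x'\rangle+tt'+1)^{2k}$$
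costs $O(d+k)$ operations. To evaluate $q(\cdot\mid x)$ at a new point, we replay the updates in order, using Lemma 3.1 at each one. The total cost is $d\cdot\mathrm{poly}(k,|Y|,1/\tau)$.

**The SQ version.** Replace the test in Step 4 by a random one. Draw a uniform sign vector $G$, clip $\langle G,\Psi_q\rangle$ to $[-H,H]$ with $H=80/\tau$, and divide by $H$.

Suppose $\|\Delta(q)\|>\tau$. By Paley–Zygmund, $|\langle G,\Delta(q)\rangle|\ge\tau/2$ with probability at least $3/16$. Since $\mathbb E_G\langle G,\Psi_q\rangle^2\le1$, clipping changes the discrepancy by at most $2/H$ on average, and so by at most $\tau/4$ with probability $0.9$. Thus the random test has discrepancy at least $\tau^2/320$ in absolute value with probability at least $0.08$.

In each round, query logarithmically many such tests within $\tau^2/1280$. Update on one whose estimated discrepancy is at least $\tau^2/640$ in absolute value, with the appropriate sign and step size $\tau^2/1280$. Stop if there is none. The potential argument of Lemma A.1 bounds the number of updates by $O(\tau^{-4}\log|Y|)$. With probability $0.999$, no run stops while $\|\Delta(q)\|>\tau$. Validation uses only statistical queries. $\blacksquare$

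### A.3 Proofs of the Corollaries

*Proof of Corollary 3.3.* Draw $n_0=O(d\epsilon^{-1}\log(2d/\epsilon))$ covariates. In polynomial time one can find linearly independent $b_1,\dots,b_{d'}$ among them such that every drawn point equals $\sum_ia_ib_i$ with all $|a_i|\le2$ (Awerbuch and Kleinberg, 2008).

This parallelepiped is determined by at most $d$ sample points and contains all the others. The probability that it misses more than $\epsilon$ of the mass is therefore at most $(n_0+1)^d(1-\epsilon)^{n_0-d}\le0.01$.

Map $x$ to its coefficient vector $a/(2\sqrt d)$ inside the parallelepiped, and to $0$ outside. Map each line $\theta$ to $2\sqrt d\,(\langle\theta,b_i\rangle)_i$, which has norm at most $2d$. Predictions are unchanged inside and zero outside, so the loss grows by at most $\epsilon$. Apply Theorem 3.2 with $w=2d$. $\blacksquare$

*Proof of Corollary 3.4.* Validation supplies a number $\Lambda=O(k^{-1}(\mathrm{opt}_w+\epsilon)^{1/(k+1)})$ with $\mathbb E\,\mathrm{dist}(y,h(x))^3\le\Lambda^3$. Let $J=\lfloor(\ell/k+1)/2\rfloor\ge\ell/(3k)$ and $\xi(v)=(1-v)^{-2}-1$. Replace each entry $a$ of the list by the $2J-1$ values $a\pm\Lambda\xi(i/J)$ for $0\le i<J$.

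Write the old error as $\Lambda\xi(v)$, and round $v$ down to a multiple of $1/J$. Since $\xi'=2(1+\xi)^{3/2}$ is increasing, the new squared error is at most $4\Lambda^2(1+\xi(v))^3/J^2$. Its mean is at most $32\Lambda^2/J^2$. The last claim follows from $(\mathrm{opt}_w+\epsilon)^{2/(k+1)-1}\le\epsilon^{-(k-1)/(k+1)}$. $\blacksquare$

## B Proofs from Section 4

### B.1 A Quadrature Lemma

Let $\gamma$ be the standard Gaussian density, and take norms of univariate polynomials with respect to it. For a polynomial $F$ of degree at most $N$, we use two known inequalities:
$$\|F'\|_1\le C\sqrt N\,\|F\|_1,\qquad \|F\|_2\le3^N\|F\|_1 .$$
The first is due to Freud (1971). The second follows from the hypercontractive bound $\|F\|_4\le3^{N/2}\|F\|_2$ and Hölder's inequality.

**Lemma B.1.** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\eta=c_0/\sqrt N$ and $U=[-4\sqrt N,4\sqrt N]$. Let $\mathcal I$ be a finite family of intervals in $U$ such that, for each $u\in U$, some member lies in $[u-5\eta,u+5\eta]$. Then some mixture of the uniform laws on these intervals has the same first $N$ moments as $\gamma$.

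*Proof.* Otherwise, by separation, some polynomial $F$ of degree at most $N$ has nonnegative average on every interval of $\mathcal I$, while $\int F\gamma<0$. Every interval contains a point where $F\ge0$. So for $u\in U$, the negative part of $F$ satisfies
$$F_-(u)\le\int_{U\cap[u-5\eta,\,u+5\eta]}|F'| .$$
Within $U$, the density $\gamma$ changes by a factor at most $e^{20c_0}$ over a distance $5\eta$. Hence, for small $c_0$,
$$\int_UF_-\gamma\le10\eta\, e^{20c_0}\|F'\|_1\le\|F\|_1/4 .$$
Outside $U$, Cauchy–Schwarz gives
$$\int_{U^c}|F|\gamma\le3^N(2e^{-8N})^{1/2}\|F\|_1\le\|F\|_1/4.$$
Thus $\int F\gamma=\|F\|_1-2\int F_-\gamma\ge0$, a contradiction. $\blacksquare$

### B.2 The Law of the Hidden Coordinate

Let $\mu,p\ge1$ be integers, and set
$$r=k-1,\qquad N=\mu kp,\qquad \eta=c_0/\sqrt N,\qquad b=rp\eta .$$
Then $c_0^2kp/(4\mu)\le b^2\le kp\le N$. With $T_p$ the Chebyshev polynomial of degree $p$, define
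$$z_j(u)=T_p(u/b)-\cos\frac{\pi(j-1/2)}r\quad(j\le r),\qquad z_k=0 .$$

**Lemma B.2.** For each $t\in[0,1/(2r^2)]$ there is a density $A_t$ on $U$ such that:

1. $A_t$ has the same first $N$ moments as $\gamma$.
2. $\int A_t^2/\gamma\le C_1^N$, where $C_1\ge1$.
3. $\mathbb E_{u\sim A_t}\min_{j\le k}(t-z_j(u))^2\le4e^{-b^2/3}$.

*Proof.* The number $t+\cos(\pi(j-1/2)/r)$ lies in the interval $I_j=[\cos(\pi j/r),\cos(\pi(j-1)/r)]$. This is because the cosine term is at least $1-\cos(\pi/(2r))\ge1/(2r^2)$ away from both endpoints.

Write $u=b\cos\varphi$, and cut the range $\varphi\in[0,\pi]$ into $rp$ equal pieces. On each piece, $T_p(u/b)=\cos p\varphi$ runs through one whole interval $I_j$. So each piece contains a *node* $u$ at which some $z_j(u)$ equals $t$. In the variable $u$, each piece has length at most $\pi\eta$.

Let $\omega=e^{-b^2/6}\eta/p$. For each node, take an interval of length $\omega$ that contains it and lies in $[-b,b]$. Since $|T_p'|\le p^2$ on $[-1,1]$, we have $|z_j-t|\le\omega p^2/b\le e^{-b^2/6}$ on this interval. Add finitely many intervals of length $\omega$ whose union is $U\setminus(-b,b)$.

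Lemma B.1 applies and gives $A_t$ with property 1. Also $A_t\le1/\omega$, so $\int A_t^2/\gamma\le\sqrt{2\pi}\,e^{8N}/\omega$. This gives property 2.

For property 3, let $i=\lfloor b^2/3\rfloor$, so that $2i\le N$. Moment matching and $(2i-1)!!\le i^i$ give
$$\Pr(|u|\ge b)\le(i/b^2)^i\le3^{-i}\le3e^{-b^2/3}.$$
On this event $z_k=0$ has loss at most $1$. Off it, the min-loss is at most $e^{-b^2/3}$. $\blacksquare$

### B.3 Hiding the Direction

Fix a list size $\ell$ and a dimension $n\ge N$. Let $t$ be uniform on $2\ell$ points of $[0,1/(2r^2)]$ with spacing $2a$, where $a=1/(8\ell r^2)$.

For a unit vector $v\in\mathbb R^n$, define a law $\mathcal P_v$ of $(g,t)$ as follows. Given $t$, the coordinate $\langle v,g\rangle$ has density $A_t$, and the component of $g$ orthogonal to $v$ is an independent standard Gaussian. Under $\mathcal P_0$, the vector $g$ is a standard Gaussian independent of $t$.

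**Lemma B.3.** Let $\zeta=(C_1^2N/n)^{N/2}$. Consider an SQ algorithm of complexity $Q\ge4$, with $8Q^3\zeta\le1$, that outputs a predictor of list size $\ell$. For some $v$ and some valid oracle for $\mathcal P_v$, its min-loss is at least $a^2/4$ with probability at least $3/4$.

*Proof.* Let $D_v=d\mathcal P_v/d\mathcal P_0-1$. Expand $A_t/\gamma=1+\sum_{i>N}\beta_i(t)H_i$ in orthonormal Hermite polynomials. In $L^2(\mathcal P_0)$,
$$|\langle D_v,D_{v'}\rangle|=\Big|\mathbb E_t\sum_{i>N}\beta_i(t)^2\langle v,v'\rangle^i\Big|\le C_1^N|\langle v,v'\rangle|^N .$$
For uniform $v'$ we have $\mathbb E\langle v,v'\rangle^{2N}\le(N/n)^N$, so the right side has mean at most $\zeta$. By Schur's test, every query $F$ satisfies
$$\mathbb E_v\langle F,D_v\rangle^2\le\zeta .$$
Hence its expectations under $\mathcal P_v$ and $\mathcal P_0$ differ by more than $1/Q$ for at most a $Q^2\zeta$ fraction of the directions $v$.

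Fix the algorithm's coins, and answer its queries with their values under $\mathcal P_0$. Let $h$ be the output, and append the query $\mathbf 1\{\mathrm{dist}(t,h(g))\ge a\}$. This query has mean at least $1/2$ under $\mathcal P_0$, because each list entry is at distance less than $a$ from at most one label.

For at least $3/4$ of the directions, all $Q+1$ answers are valid for $\mathcal P_v$. For these directions, $h$ has min-loss at least $a^2/4$. Average over the coins, and use the oracle that returns the $\mathcal P_0$ value whenever that value is valid. $\blacksquare$

### B.4 Proof of Theorem 4.1

Let $A$ and $\ell$ be the constants of the learner in Definition 2.2. Put $\mu=\lceil C_2c\log(2c)\rceil$ and $S=(C_3\mu)^p$. We choose $C_3$ large first, and then $C_2$. Map a sample $(g,t)$ of $\mathcal P_v$ to
$$y=t/S,\qquad x=2^{-p/2}\Big(\frac g{5\sqrt n},\,1\Big)^{\otimes p}\,\mathbf 1\{\|g\|\le5\sqrt n\}.$$
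This map does not depend on $v$, so a learner for $(x,y)$ is an algorithm of the kind in Lemma B.3. We have $\|x\|\le1$, and $x$ lies in the space of symmetric tensors, of dimension $d=\binom{n+p}p$.

Since $\langle v,g\rangle^2\le16N\le16n$, a chi-square tail bound shows that the indicator vanishes with probability at most $e^{-n}\le e^{-b^2/3}$.

The absolute values of the coefficients of $T_p$ sum to at most $3^p$. So there are $\theta_1,\dots,\theta_k$ such that $\langle\theta_j,x\rangle=z_j(\langle v,g\rangle)/S$ whenever the indicator is one, and
$$\|\theta_j\|\le\frac2S\Big(\frac{22\sqrt n}b\Big)^p\le\frac2S\Big(\frac{44\mu}{c_0}\sqrt{\frac nN}\Big)^p.\tag{6}$$
On $U$ we have $|z_j|\le2(8\sqrt N/b)^p\le2(16\mu/c_0)^p\le S$. Thus all predictions lie in $[-1,1]$. By Lemma B.2(3), these lines have min-loss at most
$$\epsilon:=5e^{-b^2/3}S^{-2}.$$
We run the learner with this $\epsilon$. It remains to choose $n$ so that $\|\theta_j\|\le w$ and $8Q^3\zeta\le1$.

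**Case (a).** Take $n=\lceil e^2C_1^2\rceil N$. Then $\zeta\le e^{-\mu kp}$, and (6) is at most $1$ for large $C_3$. Moreover $d\le(6n/p)^p$, so $\log(d/\epsilon)\le C_4kp\log(2\mu)$, where $C_4$ does not depend on $C_2$. For large $C_2$ we have $\mu>3cC_4\log(2\mu)$. Hence $Q^3\zeta\to0$ as $p\to\infty$.

**Case (b).** Fix $p$, which fixes $\epsilon$, and let $n\to\infty$. Then $d=\Theta(n^p)$, while (6) is $O(n^{p/2})$ and so is eventually at most $d$. Since $\mu>6c$,
$$Q^3\zeta=O(n^{3ckp-\mu kp/2})\to0.$$

In both cases, for every large $p$, we obtain an instance with $\mathrm{opt}_w\le\epsilon$ on which the learner has loss at least $a^2/(4S^2)$ with probability $3/4$. Its guarantee holds with probability $2/3$, so
$$\frac{a^2}{4S^2}\le A\big(10e^{-b^2/3}S^{-2}\big)^\alpha .$$
Take logarithms, divide by $p$, and let $p\to\infty$. Using $b^2\ge c_0^2kp/(4\mu)$, we get
$$\alpha\le\frac{2\log(C_3\mu)}{2\log(C_3\mu)+c_0^2k/(12\mu)}=\frac{B'}{B'+k},$$
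where $B'=24\mu\log(C_3\mu)/c_0^2=O(c\log^2(2c))$. $\blacksquare$

### B.5 Proof of Proposition 4.2

Let $r=k-1$. For $t$ in a small interval $[0,t_0]\subseteq[0,1]$, the Vandermonde system
$$\sum_{j\le r}\pi_j(t)(j+t)^i=\frac1r\sum_{j\le r}j^i\qquad(0\le i<r)$$
has a positive solution, by continuity from $t=0$. Draw $t$ uniformly from $2k$ equally spaced points of $[0,t_0]$. Put $y=st/2$, and let $u=s(j+t)$ with probability $\pi_j(t)$. The conditional moments of $u$ of degree below $r$ do not depend on $t$. Those of degrees $r$ through $m$ are $O(s^r)$.

The first $m$ moments of the uniform law on $[-1/2,1/2]$ form an interior point of the set of moment vectors of laws on that interval. Therefore, for a large constant $M=M(k,m)$, we can redraw $u$ with probability $Ms^r$ from a law on this interval, depending on $t$, so that the first $m$ conditional moments no longer depend on $t$.

Take $x=(u,1/2)$, $\theta_j=(1/2,-sj)$ for $j\le r$, and $\theta_k=0$. All norms are at most one for small $s$. If $u$ was not redrawn, one of the first $r$ lines is exact. Otherwise $\theta_k$ has loss at most $s^2$. Hence $\mathrm{opt}_1\le Ms^{k+1}$. $\blacksquare$
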